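# A Sharp Threshold for Noise-Robust Moving Target Defense on Flow-Metered Power Grids of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) exposes false data injection (FDI) attacks by switching among several configurations of the branch reactances. The known conditions for a complete MTD are rank conditions, and they allow attacks whose residuals disappear in the noise as the grid grows. We determine how many configurations are needed to prevent this. We use the DC model with a flow meter on every branch and an attack vector that does not follow the switching. For any family of grids with at most quadratic growth and a bounded ratio of noise-normalized susceptances, we define a number $\kappa$ from the short cycles and prove two statements. (i) With $k>\kappa$ configurations, an on/off MTD has a worst-case detection margin bounded below independently of the grid size. It needs at most $(1+\delta)n$ devices on $n+1$ buses for any fixed $\delta>0$, is computed in linear time, and identifies each injected error from nearby meters. (ii) With $k<\kappa$ configurations, no MTD has such a margin. If cycles of bounded length span the cycle space, noise therefore costs at most one configuration more than completeness, and sometimes exactly one. In the maximum norm, the threshold holds for every polynomial growth rate. Finally, for every flow-metered grid, we determine the best Euclidean margin over all numbers of configurations up to an absolute constant factor.

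## I. Introduction

A power grid is operated from state estimates computed from remote meters. Bad data detection (BDD) protects these estimates by checking that the readings fit the network model. An attacker who knows the model can inject false data that fit it equally well [1]. Moving target defense answers by changing the model: distributed flexible AC transmission system (D-FACTS) devices perturb the branch reactances, so that an attack prepared for one configuration leaves a residual in another [2], [3].

Zhang *et al.* [4] asked when an MTD is *complete*, meaning that no nonzero attack stays stealthy. For one perturbation of a grid with $n+1$ buses and $l$ branches, they showed that $l\ge 2n$ is necessary, and they found that few test systems have so many branches. Liu and Wu [5] gave sufficient conditions on the device placement. Wang *et al.* [6] removed the restriction $l\ge2n$ by using several configurations in turn. They proved that every bridgeless grid then has a complete MTD, with devices on a spanning tree. Their proof uses $n$ perturbed configurations, and they search for shorter schedules greedily.

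These results assume noiseless meters. With noise, the size of the residual matters. Lakshminarayana and Yau [7] proposed the smallest principal angle between the old and new measurement spaces as a design metric. Xu *et al.* [8] proved that it determines the worst-case detection rate and optimized it numerically; see also the survey [9]. To our knowledge, no earlier result says when this margin can be kept away from zero on large grids, or how many configurations and devices that takes.

In this paper, we answer these questions for the DC model with a flow meter on every branch and an attack that does not follow the switching. The first three contributions below concern families of grids with at most quadratic growth and a bounded ratio of noise-normalized susceptances.

- We prove that a size-independent margin is attainable with $k$ configurations if $k>\kappa$, and unattainable if $k<\kappa$. The number $\kappa$ depends only on the topology. Both outcomes occur at $k=\kappa$.
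- Above the threshold, on/off perturbations of at most $(1+\delta)n$ branches suffice, and the attack can be identified locally. The noiseless minimum of $n$ devices does not suffice in general.
- If cycles of bounded length span the cycle space, completeness with $k$ configurations implies a size-independent margin with $k+1$. We also show that a strict, branch-by-branch form of $l\ge2n$ is *sufficient* for a single perturbation.
- With no assumption on growth or susceptances, we determine the best Euclidean margin over all numbers of configurations up to an absolute constant factor.

The main step shows that, above the threshold, every branch lies in a subnetwork of bounded size that has a complete MTD of its own. These local defenses can then be merged without adding configurations.

The proofs use several known ideas. The counting condition comes from Edmonds' matroid partition theorem [10]. Slack in such a condition is known to force exponential expansion, an idea used for forest decompositions in [11]. Related arguments give edge colorings and matchings under subexponential growth [12], [13], and strengthened rank inequalities give measurable matroid partitions [14]. We save devices by standard ball carving [15], [16]. The Euclidean converse uses the logarithmic cutoff from the theory of recurrent networks [17]. The last contribution applies the solution of the Kadison–Singer problem [18] in the quantitative form developed in [19], [20].

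Section II gives the system model and threat model, and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Threat Model

We write $S(\cdot)$ for the column span, $\mathbf u_e$ for a coordinate unit vector, and $\operatorname{dist}_p$ for distance in the $p$-norm. An unmarked norm is Euclidean for vectors and spectral for matrices.

### A. System model

The grid is a connected graph with $n+1\ge2$ buses and a set $\mathcal L$ of $l$ branches. Parallel branches are allowed. Branch $e$ has reactance $x_e>0$ and a flow meter with noise standard deviation $\sigma_e$. After each reading is divided by $\sigma_e$, the DC measurement matrix is
$$\mathbf H=\mathbf W\mathbf A,\qquad \mathbf W=\operatorname{diag}(w_e),\qquad w_e=1/(x_e\sigma_e),$$
where $\mathbf A$ is the $l\times n$ reduced incidence matrix.

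**Cycles and residuals.** A cycle $C$, traversed in either direction, has a signed indicator vector $\mathbf c_C$. These vectors span the *cycle space* $\mathcal Z=\ker\mathbf A^T$, whose elements are called circulations. The BDD residual is obtained by applying the orthogonal projector $\mathbf Q$ onto
$$S(\mathbf H)^\perp=\mathbf W^{-1}\mathcal Z .$$
We call $q_e=\mathbf Q_{ee}<1$ the *redundancy* of branch $e$ and put $q=\min_e q_e$.

**Growth.** Two distinct branches are at distance one if they share a bus. Let $B(e,r)$ be the set of branches within distance $r$ of $e$ in the resulting metric.

**Definition II.1.** Let $d,\rho$ be positive integers and let $\omega\ge1$. A grid has *type* $(d,\rho,\omega)$ if $\max_e w_e\le\omega\min_e w_e$ and $|B(e,r)|\le\rho r^d$ for all $e$ and all integers $r\ge1$.

Quadratic growth, $d=2$, holds when the buses lie in the plane, the lines have bounded length, and each unit square contains a bounded number of line ends. Lines may cross.

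### B. Threat model

Fix a device range $0<\epsilon\le1/2$. A *configuration* is a diagonal matrix $\mathbf X_t$ of reactance multipliers in $[1-\epsilon,1+\epsilon]$. Its measurement matrix is $\mathbf H_t=\mathbf X_t^{-1}\mathbf H$.

A *$k$-MTD* is a list $\mathbf X_1,\dots,\mathbf X_k$ with $k\ge2$ and $\mathbf X_1=\mathbf I$. Thus $k=2$ is the setting of [4]. A branch needs a device if some configuration perturbs it. The operator observes
$$\mathbf z_t=\mathbf H_t\boldsymbol\theta_t+\mathbf a+\boldsymbol\nu_t,\qquad t=1,\dots,k,\tag{1}$$
where the states $\boldsymbol\theta_t$ are unknown and unrelated, and $\boldsymbol\nu_t$ is noise.

The attacker knows the grid and all $k$ configurations, and may choose any $\mathbf a\in\mathbb R^l$. As in [6], the same vector is injected throughout the $k$ snapshots. Some such restriction is necessary, since an attacker who follows the switching can always inject a vector in $S(\mathbf H_t)$.

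## III. Problem Statement

### A. The detection margin

**Definition III.1.** The *margins* of a $k$-MTD are
$$\mu_2=\min_{\|\mathbf a\|=1}\Big(\frac1k\sum_{t=1}^k\operatorname{dist}_2(\mathbf a,S(\mathbf H_t))^2\Big)^{1/2},\qquad
\mu_\infty=\min_{\|\mathbf a\|_\infty=1}\max_t\operatorname{dist}_\infty(\mathbf a,S(\mathbf H_t)).$$

The MTD is complete, that is, $\bigcap_tS(\mathbf H_t)=\{\mathbf 0\}$, exactly when the margins are positive.

Under standard Gaussian noise, the summed BDD statistic has noncentrality at least $k\mu_2^2\|\mathbf a\|^2$. For $k=2$, we have $\mu_2=\sin(\vartheta/2)$, where $\vartheta$ is the smallest principal angle of [7], [8]. The margin $\mu_\infty$ is the corresponding measure for bounded meter errors.

The margin $\mu_2$ also covers time-varying attacks. If the configuration of a snapshot is drawn uniformly at random, independently of the injected vector, the expected noncentrality is at least $\mu_2^2\|\mathbf a\|^2$.

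Since $\mathbf a-\mathbf H_t\boldsymbol\theta=\mathbf X_t^{-1}(\mathbf X_t\mathbf a-\mathbf H\boldsymbol\theta)$, we have
$$\frac{\|\mathbf Q\mathbf X_t\mathbf a\|}{1+\epsilon}\le\operatorname{dist}_2(\mathbf a,S(\mathbf H_t))\le\frac{\|\mathbf Q\mathbf X_t\mathbf a\|}{1-\epsilon}.\tag{2}$$

**Remark III.1.** Additional flow and injection meters replace $\mathbf H_t$ by $\mathbf M\mathbf H_t$ for a fixed injective $\mathbf M$. Split the attack into its parts in $S(\mathbf M)$ and $S(\mathbf M)^\perp$. The second part appears in full in every residual, so $\mu_2$ changes by at most the condition number of $\mathbf M$. For the fully measured system of [4] with equal noise levels, this is at most $\sqrt{1+\Delta}$, where $\Delta$ is the maximum bus degree.

**Remark III.2.** No MTD protects a bridge [4], [6]. Bridges do not enter any residual, so our results can be applied to each component left after deleting them.

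### B. Problem statement

Completeness alone gives no uniform guarantee. Define the *ladder* with parameters $k\ge2$ and $L\ge1$ as follows. It has two rails $p_0,\dots,p_L$ and $p'_0,\dots,p'_L$ with $p_0=p'_0$. Consecutive buses on a rail are joined by two parallel branches. For $1\le j\le L$, a *rung* of $k$ branches in series joins $p_j$ to $p'_j$. All weights $w_e$ equal one.

**Proposition III.1.** *The ladder has a complete $k$-MTD, but every $k$-MTD on it has $\mu_2\le\sqrt6/L$ and $\mu_\infty\le k/L$.*

*Proof.* See Appendix A.

We therefore ask: for which $k$ does every grid of a given family have a $k$-MTD with margin bounded below by one positive constant?

## IV. Analysis of MTD Under Measurement Noise

### A. The threshold

For an integer $R\ge2$, let $\mathcal Z_R$ be the span of the vectors $\mathbf c_C$ of cycles with at most $R$ branches. For $F\subseteq\mathcal L$, let $r_R(F)$ be the dimension of the restriction of $\mathcal Z_R$ to the coordinates in $F$. This counts the independent checks that Kirchhoff's voltage law on short cycles imposes on $F$ in one configuration.

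**Definition IV.1.** For a grid $G$ and a family $\mathcal G$ of grids, let
$$\kappa_R(G)=\max_{\emptyset\ne F\subseteq\mathcal L}\frac{|F|}{r_R(F)},\qquad \kappa(\mathcal G)=\inf_R\ \sup_{G\in\mathcal G}\kappa_R(G).$$
A zero denominator gives the value $\infty$.

Taking $F=\mathcal L$ shows that $\kappa_R\ge l/(l-n)$. Hence $\kappa_R\le2$ implies the condition $l\ge2n$ of [4].

A partition of $\mathcal L$ into possibly empty classes $\mathcal L_1,\dots,\mathcal L_k$ defines a *switching* $k$-MTD. Configuration $t\ge2$ multiplies the reactances in $\mathcal L_t$ by $1+\epsilon$ and leaves the others unchanged. The class $\mathcal L_1$ needs no devices.

**Theorem IV.1.** *Let $\mathcal G$ be a family of grids of one type $(d,\rho,\omega)$, and let $k\ge2$.*

1. *If $k>\kappa(\mathcal G)$, then for each $\delta\in(0,1]$ there is $c>0$ such that every grid in $\mathcal G$ has a switching $k$-MTD with at most $(1+\delta)n$ devices and $\mu_2,\mu_\infty\ge c\epsilon$.*
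2. *If $k<\kappa(\mathcal G)$, then for each $c>0$ there is a grid in $\mathcal G$ on which every $k$-MTD has $\mu_\infty<c$. If $d\le2$, the same holds for $\mu_2$.*

*Proof.* See Appendix G.

Part 2 allows a device on every branch and arbitrary real settings. Away from $k=\kappa$, this extra freedom does not change whether a uniform margin exists. The next two subsections give quantitative forms of the two parts.

### B. Construction of a robust MTD

Given a partition of a set $U$ of branches, a *detour* of $f\in U$ is a cycle in $U$ that contains $f$ and no other branch of its class. We call $U$ *$k$-splittable* if it has a partition into $k$ classes in which every branch has a detour.

**Proposition IV.2.** *Suppose the weights have ratio at most $\omega$ and $\mathcal L$ is partitioned into $k$ classes. Suppose also that every $f$ has a detour in $B(f,D)$ and that $|B(f,D)|\le N$. Then the switching $k$-MTD satisfies*
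$$\mu_2,\ \mu_\infty\ \ge\ \frac{\epsilon}{3k^{3/2}\omega N}.\tag{3}$$
*Moreover, a linear function $\hat a_f$ of the readings (1) on the detour of $f$ satisfies*
$$|\hat a_f-a_f|\le\frac{3k\omega N}{\epsilon}\max_t\|\boldsymbol\nu_t\|_\infty .\tag{4}$$

*Proof.* See Appendix B.

Edmonds' theorem already makes $\mathcal L$ $k$-splittable when $k\ge\kappa_R$. It does not control the length of the detours, and on the ladder some of them must be long. Under polynomial growth, any fixed slack removes this obstacle.

**Proposition IV.3.** *Suppose $k\ge(1+\eta)\kappa_R$ with $\eta>0$, and let $j\ge1$ be an integer with $(1+\eta)^j>|B(e,jR)|$. Then $B(e,jR)$ has a $k$-splittable subset containing $e$.*

*Proof.* See Appendix C.

These subsets overlap, and their partitions may disagree. Algorithm 1 resolves the disagreements with a bounded number of priority levels.

> **Algorithm 1: Construction of a robust switching MTD**
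>
> **Data:** a grid of type $(d,\rho,\omega)$ and parameters $k,R,\eta,\delta$.
>
> 1. Let $j$ be the least positive integer with $(1+\eta)^j>\rho(jR)^d$, and put $h=jR$.
> 2. For each $e$, compute a $k$-splittable set $U_e$ with $e\in U_e\subseteq B(e,h)$, together with its partition.
> 3. Label the branches greedily with $1,2,\dots$ so that distinct branches within distance $2h$ have different labels.
> 4. Give each branch $f$ the class that it has in $U_e$, where $e$ has the smallest label subject to $f\in U_e$.
> 5. Move branches into $\mathcal L_1$ by the ball carving of Appendix D.

**Theorem IV.4.** *Let a grid have type $(d,\rho,\omega)$, let $\eta,\delta\in(0,1]$, and suppose $k\ge(1+\eta)\kappa_R$. Algorithm 1 returns a switching $k$-MTD with at most $(1+\delta)n$ devices. It satisfies (3) and (4) for some*
$$N\le\big(2\rho R/(\eta\delta)\big)^{C_d},$$
*where $C_d$ depends only on $d$. The running time is $l\,(kN)^{O(1)}$.*

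*Proof.* See Appendix D.

For standard Gaussian noise, $\max_t\|\boldsymbol\nu_t\|_\infty\le\sqrt{2\ln(2kl/\alpha)}$ with probability at least $1-\alpha$. For fixed parameters, (4) therefore detects and locates every injected error above $O(\epsilon^{-1}\sqrt{\log(l/\alpha)})$ standard deviations, however many meters are attacked.

### C. Physical limitations

**Theorem IV.5.** *Suppose $\kappa_R>k$, and put $s=1-k/\kappa_R$. If the weights have ratio at most $\omega$, every $k$-MTD satisfies*
$$\mu_\infty^2\le\frac{3\omega}{sR}.$$
*If the grid has type $(2,\rho,\omega)$ and $J\ge1$ is an integer with $R>2^{J+1}$, then also*
$$\mu_2^2\le\frac{9\rho\omega^2}{sJ}.$$

*Proof.* See Appendix E.

Thus long cycles can restore the rank, but under these hypotheses they cannot restore the margin.

The device count in Theorem IV.4 is also nearly optimal. The devices of a complete MTD must contain a spanning tree [6], so at least $n$ are needed. Exactly $n$ may be too few.

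**Proposition IV.6.** *Suppose the weights have ratio at most $\omega$ and all devices lie on a spanning tree. If the tree path between the ends of some branch has $g$ branches, then for every $k$,*
$$\mu_2\le2\epsilon\omega/\sqrt g,\qquad\mu_\infty\le2\epsilon\omega/g.$$

*Proof.* See Appendix F.

On growing square lattices, the largest such $g$ tends to infinity for every choice of spanning trees [21]. These lattices have finite $\kappa$ by part 2 of the next corollary. Hence $\delta=0$ is impossible in Theorem IV.1.

### D. Guidance on the number of configurations

We say that $k$ configurations *suffice* for $\mathcal G$ if the conclusion of Theorem IV.1(1) holds.

**Corollary IV.7.** *Let $\mathcal G$ be a family of grids of type $(d,\rho,\omega)$.*

1. *Suppose $\mathcal Z_R=\mathcal Z$ throughout $\mathcal G$ for some fixed $R$. If every grid has a complete $k$-MTD, then $k+1$ configurations suffice. If every grid is 3-edge-connected, then four suffice.*
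2. *If $d\le2$ and every branch of every grid has redundancy at least $q_0>0$, then $\kappa(\mathcal G)\le1/q_0$. In particular, a single perturbation suffices if $q_0>1/2$.*
3. *Suppose a grid in $\mathcal G$ has some $k$-MTD with $\mu_\infty\ge m>0$, and let $\delta\in(0,1]$. In polynomial time one can compute a switching $(k+1)$-MTD with at most $(1+\delta)n$ devices and both margins at least $\epsilon\,(m\delta/(2k\rho\omega))^{C'_d}$, where $C'_d$ depends only on $d$.*

*Proof.* See Appendix G.

The redundancies sum to $l-n$. The necessary condition $l\ge2n$ of [4] therefore says that their average is at least $1/2$. Part 2 shows that a uniform bound above $1/2$ on each of them is sufficient, even under noise.

### E. The best margin on an arbitrary grid

If more configurations are allowed, the best margin is governed by the least redundant branch.

**Theorem IV.8.** *On every grid, every $k$-MTD has*
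$$\mu_2\le\frac{2\epsilon\sqrt q}{1-\epsilon}.$$
*If $q>0$ and $k\ge2+9/q$, some $k$-MTD, possibly with a device on every branch, has*
$$\mu_2\ge\frac{\epsilon\sqrt{q/7}}{1+\epsilon}.$$

*Proof.* See Appendix H.

## V. Illustrative Examples

### A. The critical case

For fixed $k$, the ladders have linear growth, and their cycle spaces are spanned by cycles of length at most $2k+2$. They are $k$-splittable (Appendix A), and a rung has rank one. Hence $\kappa=k$. Proposition III.1 shows that $k$ configurations do not suffice, so the extra configuration in Corollary IV.7(1) is needed.

Now take chains of rings with unit weights. Each ring has $k$ branches, and consecutive rings share one bus. Again $\kappa=k$. Giving the branches of each ring different classes produces detours of length $k$, so here $k$ configurations suffice.

### B. The IEEE 14-bus system

Deleting the bridge 7–8 and bus 8 leaves 13 buses and 19 branches. The path 6–11–10–9 has rank one, so at least three configurations are needed. Consider the following partition.

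| Class | Branches |
|---|---|
| $\mathcal L_1$ (no devices) | 1–2, 2–3, 4–5, 4–7, 5–6, 6–11, 6–12 |
| $\mathcal L_2$ | 1–5, 2–4, 7–9, 10–11, 12–13, 13–14 |
| $\mathcal L_3$ | 2–5, 3–4, 4–9, 6–13, 9–10, 9–14 |

Removing any one class leaves the network connected, so every branch has a detour. Three configurations and 12 devices thus identify every attack on these 19 meters, up to the error (4). Both numbers are minimal.

## VI. Conclusion

For flow-metered DC grids with quadratic growth and a bounded weight ratio, a count of short cycles determines how many configurations give a size-independent detection margin. The count leaves only the case $k=\kappa$ undecided, and both outcomes occur there. Above the threshold, an on/off design with nearly the fewest possible devices detects and locally identifies attacks that do not follow the switching.

The constants in Theorem IV.4 are not optimized, so in practice the margin of the returned design should be computed directly. We have not treated operation cost, the AC model, general meter placements, or the threshold on grids of exponential growth.

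## Appendix A

*Proof of Proposition III.1.* Put the two branches of each parallel pair in classes 1 and 2, and give the branches of each rung distinct classes. Deleting any one class leaves the ladder connected, so every branch has a detour. By Proposition IV.2 with $N=l$, this MTD is complete.

Now fix any $k$-MTD and orient rung $j$ from $p_j$ to $p'_j$. Let $\mathbf M_j$ be the $k\times k$ matrix whose row $t$ lists the multipliers of rung $j$ in configuration $t$. A vector supported on a rung with entry sum zero lies in $S(\mathbf H)$, because it can be produced by the angles at the interior buses of the rung. If some $\mathbf M_j$ is singular, a kernel vector is therefore stealthy in every configuration, and both margins vanish.

Otherwise, let $\mathbf a$ vanish on the rails and equal $(j/L)\mathbf M_j^{-1}(1,0,\dots,0)^T$ on rung $j$. For $t\ge2$, the vector $\mathbf X_t\mathbf a$ sums to zero on each rung, so $\mathbf a\in S(\mathbf H_t)$. Since $\mathbf X_1=\mathbf I$, the entries of $\mathbf a$ on rung $j$ sum to $j/L$. Consequently
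$$\|\mathbf a\|^2\ge\sum_{j=1}^L\frac{j^2}{kL^2}\ge\frac L{3k},\qquad\|\mathbf a\|_\infty\ge\frac1k .$$

Give $p_j$ the angle $j/L$ and $p'_j$ the angle $0$, and choose the interior angles to match $\mathbf a$ on the rungs. The mismatch has $2L$ nonzero entries, each of absolute value $1/L$. Thus $\mu_2^2\le\frac1k\cdot\frac2L\cdot\frac{3k}L=6/L^2$ and $\mu_\infty\le k/L$. ∎

## Appendix B

*Proof of Proposition IV.2.* Let $\mathbf E_i$ be the coordinate projector onto $\mathcal L_i$. Then $\mathbf E_i=(\mathbf X_i-\mathbf X_1)/\epsilon$ for $i\ge2$, and $\mathbf E_1=\mathbf X_1-\sum_{i\ge2}\mathbf E_i$. Hence $\mathbf E_i=\sum_t\gamma_{it}\mathbf X_t$, where
$$\sum_t|\gamma_{it}|\le\frac{2k}\epsilon,\qquad\sum_{i,t}\gamma_{it}^2\le\frac{k^2+3(k-1)}{\epsilon^2}\le\frac{2k^2}{\epsilon^2}.\tag{5}$$

For $f\in\mathcal L_i$ with detour $C$, put $\mathbf g_f=w_f\mathbf W^{-1}\mathbf c_C$, oriented so that its entry at $f$ is $1$. This vector has at most $N$ nonzero entries, each of absolute value at most $\omega$. It satisfies $\mathbf g_f^T\mathbf H=\mathbf 0$ and $\mathbf g_f^T\mathbf E_i\mathbf a=a_f$. Since $\mathbf X_t\mathbf H_t=\mathbf H$,
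$$\hat a_f:=\sum_t\gamma_{it}\,\mathbf g_f^T\mathbf X_t\mathbf z_t=a_f+\sum_t\gamma_{it}\,\mathbf g_f^T\mathbf X_t\boldsymbol\nu_t .$$
Together with (5) and $1+\epsilon\le3/2$, this proves (4).

Given $\mathbf a$, choose $\boldsymbol\theta_t$ and $\boldsymbol\nu_t$ so that $\mathbf z_t=\mathbf 0$ and $\|\boldsymbol\nu_t\|_\infty=\operatorname{dist}_\infty(\mathbf a,S(\mathbf H_t))$. Then every $\hat a_f$ is zero, and (4) gives $\mu_\infty\ge\epsilon/(3k\omega N)$.

For $\mu_2$, let $\mathbf G_i$ have the rows $\mathbf g_f^T$, $f\in\mathcal L_i$. A branch $g$ lies on the detour of $f$ only if $f\in B(g,D)$. So all absolute row and column sums of $\mathbf G_i$ are at most $\omega N$, and $\|\mathbf G_i\|\le\omega N$. Since $\mathbf G_i=\mathbf G_i\mathbf Q$,
$$\|\mathbf E_i\mathbf a\|=\|\mathbf G_i\mathbf Q\mathbf E_i\mathbf a\|\le\omega N\|\mathbf Q\mathbf E_i\mathbf a\|.$$
Square, sum over $i$, and apply Cauchy–Schwarz with (5), followed by (2):
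$$\|\mathbf a\|^2\le\frac{2k^2\omega^2N^2}{\epsilon^2}\sum_t\|\mathbf Q\mathbf X_t\mathbf a\|^2\le\frac{9k^2\omega^2N^2}{2\epsilon^2}\sum_t\operatorname{dist}_2(\mathbf a,S(\mathbf H_t))^2 .$$
This proves (3). ∎

## Appendix C

*Proof of Proposition IV.3.* We use Edmonds' theorem [10]: a finite family of vectors can be partitioned into $k$ linearly independent sets if and only if $|Y|\le k\operatorname{rank}(Y)$ for every subfamily $Y$.

For $Y\subseteq U\subseteq\mathcal L$, let $\mathcal Z(U)$ be the space of circulations supported on $U$. Let $r^U(Y)$ be the dimension of its restriction to $Y$. Put $B=B(e,jR)$, choose $F\subseteq B$ maximizing
$$|F|-k\,r^B(F),$$
and let $U=B\setminus F$.

**Step 1: $U$ is $k$-splittable.** The elements of $\mathcal Z(B)$ that vanish on $F$ form $\mathcal Z(U)$. For $Y\subseteq U$, rank–nullity and the maximality of $F$ give
$$k\,r^U(Y)=k\big(r^B(F\cup Y)-r^B(F)\big)\ge|Y|.$$
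Apply Edmonds' theorem to the coordinate functionals on $\mathcal Z(U)$. It partitions $U$ into $k$ classes, on each of which the values of a circulation can be prescribed freely.

For $f\in U$, take a circulation in $\mathcal Z(U)$ that equals $1$ at $f$ and $0$ on the rest of its class. Its support contains a cycle through $f$, and this cycle is a detour.

**Step 2: $e\in U$.** Suppose $e\in F$. Put $F_i=F\cap B(e,iR)$, so that $F_0=\{e\}$. Fix $0\le i<j$. Comparing $F$ with $F\setminus F_{i+1}$ gives
$$|F_{i+1}|\ge k\big(r^B(F)-r^B(F\setminus F_{i+1})\big).\tag{6}$$
Let $\mathcal Y$ be the space of circulations in $\mathcal Z(B)$ that vanish on $F\setminus F_{i+1}$. By rank–nullity, the difference in (6) is the dimension of the restriction of $\mathcal Y$ to $F_{i+1}$.

A cycle with at most $R$ branches that meets $F_i$ lies in $B(e,(i+1)R)\subseteq B$. Its vector therefore belongs to $\mathcal Y$. The restrictions of these vectors to $F_i$ span a space of dimension $r_R(F_i)$. Hence
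$$|F_{i+1}|\ge k\,r_R(F_i)\ge\frac k{\kappa_R}|F_i|\ge(1+\eta)|F_i| .$$
It follows that $|F_j|\ge(1+\eta)^j>|B|$, a contradiction. ∎

## Appendix D

*Proof of Theorem IV.4.* The sets $U_e$ exist by Proposition IV.3.

**Step 1: Merging the local partitions.** The greedy labeling uses at most $\rho(2h)^d$ labels. Sets $U_e$ whose centers have the same label are disjoint. Each branch $f$ therefore has a unique *owner*, namely the center $e$ of smallest label with $f\in U_e$. Let $\pi(f)$ be that label.

We claim that the ends of each $f\in\mathcal L_i$ are joined by a walk in $B(f,2h\pi(f))\setminus\mathcal L_i$. We use induction on $\pi(f)$.

Let $e$ own $f$. The detour of $f$ in $U_e$ gives a path between the ends of $f$ that avoids class $i$ of $U_e$. This path lies in $B(f,2h)$. Suppose a branch $g$ on it belongs to the final class $\mathcal L_i$. Then $e$ does not own $g$. Since $g\in U_e$, this forces $\pi(g)<\pi(f)$. By induction, we can replace $g$ by a walk that avoids $\mathcal L_i$ and stays within distance $2h(\pi(f)-1)$ of $g$. Replacing every such $g$ proves the claim. When $\pi(f)=1$, there is no such $g$.

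The walk contains a path between the ends of $f$. So every $f$ has a detour in $B(f,D_0)$, where $D_0=\rho(2h)^{d+1}$.

**Step 2: Removing devices.** Every bus has degree at most $\rho$, so $l\le\rho n$. Let $h'$ be the least positive integer with $(1+\delta/\rho)^{h'}>\rho(h')^d$. Start with $T=\mathcal L\setminus\mathcal L_1$ and repeat the following until $T$ is empty.

Pick $e\in T$ and put $Y_i=T\cap B(e,i)$. By the choice of $h'$, there is $0\le i<h'$ with $|Y_{i+1}|\le(1+\delta/\rho)|Y_i|$. Call $Y_i$ a *cluster* and $Y_{i+1}\setminus Y_i$ its *boundary*, and delete $Y_{i+1}$ from $T$.

Different clusters have no bus in common. The boundaries contain at most $\delta l/\rho\le\delta n$ branches in total. Choose a maximal forest in each cluster, and move all other cluster branches into $\mathcal L_1$. The chosen forests have at most $n$ branches in total. So at most $(1+\delta)n$ branches remain outside $\mathcal L_1$.

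The classes $\mathcal L_i$ with $i\ge2$ have only shrunk, so their detours remain valid. The ends of each moved branch are joined by a forest path within distance $2h'$ of it. This path gives its detour, and it can replace the moved branch in the detours of the original members of $\mathcal L_1$. Every $f$ now has a detour in $B(f,D)$ with $D=D_0+2h'$.

**Step 3: Size and time.** Apply Proposition IV.2 with $N=\rho D^d$. We have
$$j=O_d\big(\eta^{-1}\log(2\rho R/\eta)\big),\qquad h'=O_d\big(\rho\delta^{-1}\log(2\rho/\delta)\big),$$
which gives the stated bound on $N$. The matroid partition algorithm finds both the maximizer $F$ and the partition of Appendix C in polynomial time. Algorithm 1 performs $O(l)$ polynomial-time computations, each on a ball of at most $N$ branches. ∎

## Appendix E

Let $\mathbf Q_R$ be the orthogonal projector onto $\mathbf W^{-1}\mathcal Z_R$. Then $\mathbf Q-\mathbf Q_R$ is also an orthogonal projector.

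**Lemma E.1.** *If the grid has type $(2,\rho,\omega)$ and $R>2^{J+1}$ for an integer $J\ge1$, then $(\mathbf Q-\mathbf Q_R)_{ee}\le\rho\omega^2/J$ for every $e$.*

*Proof.* It suffices to prove $y_e^2\le\rho\omega^2/J$ for each unit vector $\mathbf y$ in the range of $\mathbf Q-\mathbf Q_R$. For such a vector, $\mathbf c=\mathbf W\mathbf y$ is a circulation, and $\mathbf v=\mathbf W^{-1}\mathbf y$ is orthogonal to $\mathcal Z_R$. For a function $\phi$ on buses, write $\nabla_f\phi$ for its oriented difference across $f$ and $\bar\phi_f$ for its average over the ends of $f$.

Let $\lambda(b)$ be the number of hops from bus $b$ to the nearer end of $e$. For $r\ge1$, the ball $B(e,r)$ consists of the branches having an end with $\lambda<r$. Put $B=B(e,2^J)$. A breadth-first spanning tree of $B$ grown from $e$ has fundamental cycles of length at most $2^{J+1}+1\le R$. Hence there is a function $\phi$ on the buses of $B$ with $v_f=\nabla_f\phi$ for all $f\in B$.

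Clip $\phi$ to the interval between its values at the two ends of $e$, and subtract the midpoint of that interval. Call the result $\psi$. Then $|\psi|\le|v_e|/2$ and $\nabla_e\psi=v_e$. Clipping is monotone and $c_f=w_f^2v_f$, so $c_f\nabla_f\psi\ge0$ on $B$.

Let $\chi$ be the function of $\lambda$ that equals $1$ for $\lambda\le1$, decreases linearly by $1/J$ on each interval $[2^{i-1},2^i]$ for $1\le i\le J$, and vanishes for $\lambda\ge2^J$. Then
$$\sum_f(\nabla_f\chi)^2\le\sum_{i=1}^J\frac{\rho\,4^i}{J^2\,4^{i-1}}=\frac{4\rho}J .$$

Extend $\chi\psi$ by zero to all buses. Its differences vanish outside $B$, and circulations are orthogonal to differences. Therefore
$$0=\sum_{f\in B}c_f\nabla_f(\chi\psi)=\sum_{f\in B}c_f\bar\chi_f\nabla_f\psi+\sum_{f\in B}c_f\bar\psi_f\nabla_f\chi .$$
The first sum on the right is at least $c_ev_e=y_e^2$. The second has absolute value at most
$$\tfrac12|v_e|\,\|\mathbf c\|\sqrt{4\rho/J}\le|y_e|\,\omega\sqrt{\rho/J}.$$
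The lemma follows. ∎

*Proof of Theorem IV.5.* Let $F$ attain $\kappa_R$. Let $\mathcal V$ be the space of vectors supported on $F$ that are orthogonal to $\mathbf X_t\mathbf W^{-1}\mathcal Z_R$ for every $t$. Each $t$ imposes $r_R(F)$ linear conditions, so
$$\dim\mathcal V\ge|F|-k\,r_R(F)=s|F|.\tag{7}$$

**The margin $\mu_\infty$.** We have $S(\mathbf H_t)^\perp=\mathbf X_t\mathbf W^{-1}\mathcal Z$. Let $K$ be the convex hull of the union of the $1$-norm unit balls of these $k$ spaces. By norm duality, for every $\mathbf a$,
$$\max_{\mathbf y\in K}\mathbf y^T\mathbf a=\max_t\operatorname{dist}_\infty(\mathbf a,S(\mathbf H_t))\ge\mu_\infty\|\mathbf a\|_\infty .$$
Since $K$ is compact and convex, $\mu_\infty\mathbf u_e\in K$ for every $e$.

By flow decomposition, each circulation is a nonnegative combination of cycle vectors that agree with it in sign. Positive diagonal scaling preserves this agreement, so the $1$-norms of the scaled terms add. Thus $\mu_\infty\mathbf u_e$ is a convex combination of $\mathbf 0$ and vectors of the form
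$$\mathbf y=\frac{\mathbf X_t\mathbf W^{-1}\mathbf c_C}{\|\mathbf X_t\mathbf W^{-1}\mathbf c_C\|_1}.$$

If $|C|\le R$, then $\mathbf y\perp\mathcal V$. If $|C|>R$, the nonzero entries of $\mathbf y$ differ in absolute value by a factor of at most $3\omega$, so $\|\mathbf y\|^2\le\|\mathbf y\|_\infty\le3\omega/R$. With $\boldsymbol\Pi$ the orthogonal projector onto $\mathcal V$, we obtain
$$\mu_\infty^2\|\boldsymbol\Pi\mathbf u_e\|^2\le3\omega/R .$$
Summing over $e\in F$ gives $\mu_\infty^2\dim\mathcal V\le3\omega|F|/R$. Now apply (7).

**The margin $\mu_2$.** For $\mathbf a\in\mathcal V$ we have $\mathbf Q_R\mathbf X_t\mathbf a=\mathbf 0$ for all $t$. By (2),
$$(1-\epsilon)^2\mu_2^2\|\mathbf a\|^2\le\frac1k\sum_t\|(\mathbf Q-\mathbf Q_R)\mathbf X_t\mathbf a\|^2 .$$
Sum this over an orthonormal basis of $\mathcal V$. The right side is then at most the trace of the same quadratic form on $\mathbb R^F$. By Lemma E.1, that trace is at most $(1+\epsilon)^2|F|\rho\omega^2/J$. The bound follows from (7) and $(1+\epsilon)/(1-\epsilon)\le3$. ∎

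## Appendix F

*Proof of Proposition IV.6.* Let $f$ be the branch in question. Choose angles $\boldsymbol\theta$ that increase by $1/g$ along each branch of its tree path and are constant across all other tree branches. Put $\mathbf a=\mathbf H\boldsymbol\theta$. Then $|a_f|=w_f\ge\min_e w_e$.

The vector $\mathbf a-\mathbf H_t\boldsymbol\theta=(\mathbf I-\mathbf X_t^{-1})\mathbf a$ is supported on the $g$ branches of the path. Each entry has absolute value at most $2\epsilon\max_ew_e/g$. Both bounds follow. ∎

## Appendix G

*Proof of Theorem IV.1.* If $k>\kappa(\mathcal G)$, there are $R$ and $\eta\in(0,1]$ with $k\ge(1+\eta)\kappa_R(G)$ for all $G\in\mathcal G$. Apply Theorem IV.4.

If $k<\kappa(\mathcal G)$, fix a real $k'$ with $k<k'<\kappa(\mathcal G)$. For every $R$, some grid in $\mathcal G$ has $\kappa_R>k'$. Apply Theorem IV.5 to this grid, for which $s\ge1-k/k'$, and let $R\to\infty$. ∎

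*Proof of Corollary IV.7.*

1) Here $\kappa_{R'}=\kappa_R$ for all $R'\ge R$. If $\kappa_R>k$, letting $R'\to\infty$ in Theorem IV.5 shows that no $k$-MTD is complete. So completeness throughout $\mathcal G$ gives $\kappa(\mathcal G)\le k<k+1$.

For the second claim, suppose deleting $F$ leaves $p$ components. Counting the dimensions of the two cycle spaces gives $r_R(F)=|F|-p+1$. If $p\ge2$, then 3-edge-connectivity gives $|F|\ge3p/2$. In all cases $r_R(F)\ge|F|/3$, so $\kappa(\mathcal G)\le3$.

2) The principal submatrix of $\mathbf Q_R$ on $F$ has rank $r_R(F)$ and eigenvalues in $[0,1]$. Its rank is therefore at least its trace. For $R>2^{J+1}$, Lemma E.1 gives
$$r_R(F)\ge|F|\,(q_0-\rho\omega^2/J).$$
Let $J\to\infty$.

3) Take $R=\lceil3\omega(2k+1)/m^2\rceil$. If $\kappa_R>k$, Theorem IV.5 gives $1-k/\kappa_R\le1/(2k+1)$. So in all cases $\kappa_R\le k+1/2$. Apply Theorem IV.4 with $k+1$ configurations and $\eta=1/(2k+1)$. Every ball has at most $l$ branches, so the running time is polynomial. ∎

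## Appendix H

*Proof of Theorem IV.8.* Put $\mathbf P=\mathbf I-\mathbf Q$.

**Upper bound.** Choose $e$ with $q_e=q$ and let $\mathbf a=\mathbf P\mathbf u_e$. Then $\|\mathbf a\|^2=a_e=1-q>0$, so $\sum_{f\ne e}a_f^2=q\|\mathbf a\|^2$. Since $\mathbf Q\mathbf a=\mathbf 0$,
$$\|\mathbf Q\mathbf X_t\mathbf a\|=\big\|\mathbf Q\big(\mathbf X_t-(\mathbf X_t)_{ee}\mathbf I\big)\mathbf a\big\|\le2\epsilon\sqrt q\,\|\mathbf a\| .$$
Now apply (2).

**Lower bound.** We use the following theorem of Leake and Ravichandran [20, Theorem 1.4]. Let $r\ge2$ be an integer and let $0<\alpha\le(1-1/r)^2$. If a positive semidefinite contraction has diagonal entries at most $\alpha$, then its index set has a partition into $r$ parts whose principal submatrices have norm at most
$$\Big(\sqrt{\tfrac1r-\tfrac\alpha{r-1}}+\sqrt\alpha\Big)^2 .$$

Apply this to $\mathbf P$ with $\alpha=1-q$ and $r=k-2\ge9/q$. The hypothesis holds because $\alpha\le1-9/r\le(1-1/r)^2$. Also $\frac1r-\frac\alpha{r-1}\le\frac qr\le\frac{q^2}9$. Using $\sqrt{1-q}\le1-q/2$, we see that each principal submatrix has norm at most
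$$\big(q/3+\sqrt{1-q}\big)^2\le1-q/3 .$$
Let $\mathbf E_1,\dots,\mathbf E_r$ be the coordinate projectors of the parts. Then $\|\mathbf Q\mathbf E_i\mathbf a\|^2\ge(q/3)\|\mathbf E_i\mathbf a\|^2$ for every $\mathbf a$.

Set $\mathbf X_t=\mathbf I+\epsilon\sum_is_{ti}\mathbf E_i$, where
$$s_{1i}=0,\qquad s_{ti}=\cos\frac{\pi i(2t-3)}{2(k-1)}\quad(2\le t\le k).$$
By the orthogonality of the discrete cosine transform, the $r$ columns of $(s_{ti})$ are orthogonal, have sum zero, and have squared norm $(k-1)/2$. Hence
$$\sum_t\|\mathbf Q\mathbf X_t\mathbf a\|^2=k\|\mathbf Q\mathbf a\|^2+\frac{\epsilon^2(k-1)}2\sum_i\|\mathbf Q\mathbf E_i\mathbf a\|^2\ge\frac{\epsilon^2(k-1)q}6\|\mathbf a\|^2 .$$
Since $k\ge11$, we have $(k-1)/(6k)\ge1/7$, and (2) completes the proof. ∎

## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 1, 2011.

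[2] K. L. Morrow, E. Heine, K. M. Rogers, R. B. Bobba, and T. J. Overbye, "Topology perturbation for detecting malicious data injection," in *Proc. HICSS*, 2012.

[3] M. A. Rahman, E. Al-Shaer, and R. B. Bobba, "Moving target defense for hardening the security of the power system state estimation," in *Proc. ACM Workshop on Moving Target Defense*, 2014.

[4] Z. Zhang, R. Deng, D. K. Y. Yau, P. Cheng, and J. Chen, "Analysis of moving target defense against false data injection attacks on power grid," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020. arXiv:1912.11372.

[5] B. Liu and H. Wu, "Optimal D-FACTS placement in moving target defense against false data injection attacks," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[6] J. Wang, J. Tian, Y. Liu, X. Guan, D. Yang, and T. Liu, "Multi-stage moving target defense: A security-enhanced D-FACTS implementation approach," arXiv:2206.01051.

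[7] S. Lakshminarayana and D. K. Y. Yau, "Cost-benefit analysis of moving-target defense in power grids," arXiv:1804.01472.

[8] W. Xu, I. M. Jaimoukha, and F. Teng, "Robust moving target defence against false data injection attacks in power grids," arXiv:2111.06346.

[9] S. Lakshminarayana, Y. Chen, C. Konstantinou, D. Mashima, and A. K. Srivastava, "Survey of moving target defense in power grids: Design principles, tradeoffs, and future directions," arXiv:2409.18317.

[10] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.

[11] D. G. Harris, H.-H. Su, and H. T. Vu, "On the locality of Nash-Williams forest decomposition and star-forest decomposition," in *Proc. PODC*, 2021. arXiv:2009.10761.

[12] A. Bernshteyn and A. Dhawan, "Borel Vizing's theorem for graphs of subexponential growth," arXiv:2307.00095.

[13] A. Bernshteyn, M. Bowen, and F. Weilacher, "Measurable matchings in unbalanced graphs," arXiv:2606.11558.

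[14] K. Bérczi, A. Imolay, and Á. Schweitzer, "Measurable matroids: Foundations and min–max theorems," arXiv:2608.16464.

[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[16] R. Levi, D. Ron, and R. Rubinfeld, "Local algorithms for sparse spanning graphs," arXiv:1402.3609.

[17] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[19] M. Bownik, P. Casazza, A. W. Marcus, and D. Speegle, "Improved bounds in Weaver and Feichtinger conjectures," *J. Reine Angew. Math.*, vol. 749, 2019.

[20] J. Leake and M. Ravichandran, "Mixed determinants and the Kadison–Singer problem," arXiv:1609.04195.

[21] N. Alon, R. M. Karp, D. Peleg, and D. West, "A graph-theoretic game and its application to the $k$-server problem," *SIAM J. Comput.*, vol. 24, no. 1, 1995.
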